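# Convex Costs without Shocks for Accessible Control-Affine Systems with at Least Two Unactuated Directions

Claude

*Autonomous unpublished manuscript*

## Foreword

For a linear control system, convex costs produce no shocks in the Hamilton-Jacobi-Bellman equation. This paper asks which nonlinear systems behave in the same way once the costs are convex enough. The control cost is quadratic. The system is smooth and control-affine, has independent input fields of linear growth, and satisfies the strong accessibility rank condition at one point.

When there are at least two fewer inputs than states, the answer is complete. Up to a linear change of the state and a rotation of the control, the input fields must be constant, the unactuated equations affine, and the actuated drift a gradient plus a polynomial of degree at most two. For these systems all sufficiently convex costs give a smooth value function on every horizon. If running costs may depend on time, the same classification holds for any number of inputs.

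## 1 Introduction

We consider the Hamilton-Jacobi equation

$$-\frac{\partial V}{\partial t}+H\Big(x,-\frac{\partial V}{\partial x}\Big)=0,\qquad V(T,\cdot)=\varphi \tag{1}$$

of the Bolza problem

$$\text{minimize }\ J=\int_{t_0}^T\Big(l(x)+\frac12|u|^2\Big)dt+\varphi(x(T)) \tag{2}$$

subject to

$$x'=f(x)+g(x)u,\qquad x(t_0)=x_0\in\mathbf R^n,\qquad u(t)\in\mathbf R^m. \tag{3}$$

Here $H(x,p)=\langle p,f(x)\rangle+\frac12\langle E(x)p,p\rangle-l(x)$, with $E=gg^*$. An *extremal* is a solution of

$$x'=\frac{\partial H}{\partial p}(x,p),\qquad -p'=\frac{\partial H}{\partial x}(x,p), \tag{4}$$

and its control is $u=g(x)^*p$. It is a *characteristic* if $p(T)=-\nabla\varphi(x(T))$. A *shock* occurs when two distinct characteristics, defined on some $[t,T]\subset[0,T]$, have the same state at time $t$. Under suitable growth and completeness assumptions, absence of shocks is equivalent to uniqueness of optimal trajectories and to continuous differentiability of the value function [3].

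Caroff and Frankowska [4, Section 4] exclude shocks on arbitrary horizons for two classes of systems in which $E$ does not depend on $x$. In the first, $f'(x)E$ is self-adjoint and the Hessians of the costs are bounded from below in terms of $f$. In the second, the system is linear and the costs are convex. They note that the second class is not contained in the first, and treat it separately. Their symmetry condition makes $\operatorname{Im}E$ invariant under $f'(x)$, so the first class contains no accessible system with fewer inputs than states.

This raises the question of the largest class in which a result of that kind is possible.

*For which systems do there exist $l_0,\varphi_0$ such that no shock occurs whenever $l-l_0$ and $\varphi-\varphi_0$ are convex?*

The Hessians of $l_0$ and $\varphi_0$ may be as large as we please, so one might expect only mild restrictions. Assume that the data are smooth, that $g$ is injective with linear growth, that the strong accessibility rank condition holds somewhere, and that $m\le n-2$. We prove that the systems in question are exactly

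$$x_1'=\nabla_{x_1}U(x)+q(x)+u,\qquad x_2'=a+Ax,\qquad x=(x_1,x_2)\in\mathbf R^m\times\mathbf R^{n-m}, \tag{5}$$

up to a linear change of the state and a state-dependent rotation of the control. Here $U$ is any smooth function and $q$ is a polynomial map of degree at most two. If $f$ has linear growth, as in [4], it must be the sum of an affine field and a field $E\nabla U$. These are drifts of the two types used there.

Earlier criteria give sufficient conditions. Fully convex problems are treated by Goebel [10]. Zeidan [12] uses canonical transformations to make a Hamiltonian locally concave-convex. Bansil and Mészáros [2] do this globally, and show in particular that a large quadratic state cost gives a global classical solution when the second derivatives of $H$ and $\varphi$ are bounded and $H$ is uniformly convex in $p$. For (2), (3) those hypotheses force $f$ to be affine and $E$ to be constant and invertible. The gradient term in (5) is removed by such a transformation. The quadratic term in general is not, since no substitution $p\mapsto p-\nabla U(x)$ makes $H$ concave in $x$ unless $f-E\nabla U$ is affine.

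The closest necessary condition known to us is due to Christof and Hafemeyer [6]. They show that a tracking problem with a non-affine, weakly continuous control-to-state map has several solutions for some desired state *and desired control*. Here only the state costs vary, they are independent of time, and a large nonlinear class survives.

Section 2 states the result and relates shocks to the second variation. Section 3 constructs convex, time-independent costs with a prescribed extremal. One unactuated direction serves as a clock, and a second one keeps the Hessian of the cost from penalizing a chosen variation. Section 4 deduces the classification.

## 2 Shocks and the Second Variation

All data are of class $C^\infty$ and $1\le m\le n$. Controls belong to $L^2$ and are admissible when their trajectory exists on the whole interval. We set

$$d=n-m,\qquad \Delta(x)=\operatorname{Im}g(x),\qquad N(x)=\Delta(x)^\perp,$$

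and write $\pi(x)$ for the orthogonal projection onto $N(x)$.

Let $\mathcal O$ be the open set where the columns $g_j$ of $g$ and the brackets $[X_1,[\dots,[X_k,g_j]]]$, $X_i\in\{f,g_1,\dots,g_m\}$, span $\mathbf R^n$. This is the strong accessibility rank condition [11]. It is invariant under feedback $(f,g)\mapsto(f+g\alpha,g\beta)$ with $\beta(x)$ invertible. We assume:

**H₁)** $g(x)$ is injective for every $x$, and $\|g(x)\|\le M(1+|x|)$ for some $M$.

**H₂)** $\mathcal O\neq\emptyset$.

No growth condition is placed on $f$.

**Theorem 2.1** *Assume H₁), H₂) and $m\le n-2$. The following statements are equivalent.*

*i) There exist $T>0$ and $l_0,\varphi_0\in C^\infty(\mathbf R^n)$ such that no shock occurs on $[0,T]$ whenever $l,\varphi\in C^\infty(\mathbf R^n)$, $l-l_0$ is convex and $\varphi-\varphi_0$ is linear.*

*ii) $E$ is constant and*

$$f(x)=a+Ax+E\big(\nabla U(x)+q(x)\big)$$

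*for a vector $a$, a matrix $A$, a smooth function $U$ and a polynomial map $q$ of degree at most two.*

*iii) There exist $l_0,\varphi_0\in C^\infty(\mathbf R^n)$ with the following property. Let $T>0$ be arbitrary, and let $l(t,x)$, $\varphi(x)$ be smooth, with $l(t,\cdot)-l_0$ and $\varphi-\varphi_0$ convex. Then exactly one characteristic starts from each $(t_0,x_0)\in[0,T]\times\mathbf R^n$, it gives the unique optimal trajectory, and the value function belongs to $C^\infty([0,T]\times\mathbf R^n)$.*

*Under H₁), H₂), the equivalence of ii) and iii) holds for every $m\le n$.*

Clearly iii) implies i). The other implications are proved in Section 4.

A *variation* along a trajectory-control pair $(x,u)$ on $[t_0,\tau]$ is a pair $(h,w)$ with

$$h'=Dh+g(x)w,\qquad h(t_0)=0,\qquad\text{where } Dh=f'(x)h+(g'(x)h)u.$$

The possible values of $h(\tau)$ form a subspace. Concentrating $w$ near $\tau$ shows that it contains $\Delta(x(\tau))$. Put

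$$\Gamma=f''(x)[h,h]+g''(x)[h,h]u+2(g'(x)h)w,$$

and, along an extremal,

$$Q(w)=\int_{t_0}^\tau\big(|w|^2+l''(x)[h,h]-\langle p,\Gamma\rangle\big)dt+\varphi''(x(\tau))[h(\tau),h(\tau)]. \tag{6}$$

Add a linear function to $\varphi$ so that $p(\tau)=-\nabla\varphi(x(\tau))$. Then $u$ is a critical point of the cost on $[t_0,\tau]$, and $Q$ is its Hessian. Indeed, the second order variation $k$ of the state solves $k'=Dk+\Gamma$, while $p'=-D^*p+\nabla l$. Hence $\langle p,k\rangle'=\langle\nabla l,k\rangle+\langle p,\Gamma\rangle$, which gives (6).

The link between shocks and conjugate points is studied in [5]. We need a version without growth or completeness assumptions, in which $l$ may depend on $t$.

**Lemma 2.2** *If no shock occurs on $[0,T]$, then $Q\ge0$ along every characteristic.*

**Proof** — Let $(\bar x,\bar p)$ be a characteristic on $[t_0,T]$. For $z$ in a small closed ball $B$ centered at $\bar x(T)$, the characteristic $(X,P)(\cdot,z)$ ending at $z$ exists on $[t_0,T]$. Let $S(t,z)$ be its cost on $[t,T]$. Differentiation gives the classical identity $dS=H\,dt-\langle P,dX\rangle$.

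The map $\Psi(t,z)=(t,X(t,z))$ is injective. By invariance of domain it sends $]t_0,T[\,\times\operatorname{Int}B$ homeomorphically onto an open set. Its image contains a tube of fixed radius around $\bar x$, because $\operatorname{dist}(\bar x(t),X(t,\partial B))$ is bounded away from zero.

Define the continuous function $\hat V=S\circ\Psi^{-1}$ and the continuous form $\theta=H\,dt-\langle p,dx\rangle$, where $p=P\circ\Psi^{-1}$. Then $\Psi^*\theta=dS$. Since $\Psi$ has degree $\pm1$, every smooth $n$-form $\omega$ with compact support in that open set satisfies

$$\int(\theta\wedge\omega+\hat V\,d\omega)=\pm\int d(S\,\Psi^*\omega)=0.$$

Thus $d\hat V=\theta$ in the sense of distributions, so $\hat V$ is a $C^1$ solution of (1) there. Along any trajectory in the tube, $\frac d{dt}\hat V(t,x(t))\ge-l-\frac12|u|^2$, with equality along $\bar x$. Hence $\bar x$ is locally optimal and $Q\ge0$. □

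We say that time-independent data $(f,g,l,\varphi)$ satisfy $(J_T)$ if $Q\ge0$ along every extremal of duration at most $T$. Since $Q$ is a Hessian at a critical point, $(J_T)$ is unaffected by affine changes of the state and by state-dependent rotations of the control. The substitution $t=\varepsilon s$, $u=\tilde u/\varepsilon$ shows that

$$(f,g,l,\varphi)\text{ satisfies }(J_T)\ \Longrightarrow\ (\varepsilon f,g,\varepsilon^2l,\varepsilon\varphi)\text{ satisfies }(J_{T/\varepsilon}). \tag{7}$$

Suppose that some data depend smoothly on $\varepsilon\ge0$ and satisfy $(J_{T/\varepsilon})$ for $\varepsilon>0$. By continuous dependence, $Q\ge0$ along every extremal of the limit problem on any compact interval. These remarks also apply to extremals confined to an open set.

## 3 Properties of Extremals for Convex Costs

From here to the end of Section 4.3 we assume H₁), H₂) and statement i). Restrictions on $d$ are stated where they are needed. By Lemma 2.2 and a translation in time, $(f,g,l,\varphi_0)$ satisfies $(J_T)$ whenever $l-l_0$ is smooth and convex. We always compute $Q$ with $\varphi_0''$, and we set $l_1=l_0+2|x|^2$.

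### 3.1 Costs with a Prescribed Extremal

The first lemma uses a gluing argument of Ghomi [9].

**Lemma 3.1** *Let $\ell:\mathbf R^n\to\mathbf R$ be convex. Then $Q\ge0$ along every extremal for $l_0+|x|^2+\ell$ which has duration at most $T$ and lies in an open set where $\ell$ is smooth.*

**Proof** — Let $\ell_\varepsilon$ be a mollification of $\ell$. Take a cutoff $\chi$ with compact support in that open set, equal to $1$ near the trajectory. Then $\chi(\ell-\ell_\varepsilon)\to0$ in $C^2$. For small $\varepsilon$ the smooth function $|x|^2+\ell_\varepsilon+\chi(\ell-\ell_\varepsilon)$ is therefore convex, and it equals $|x|^2+\ell$ near the trajectory. □

Let $(x,u)$ be a smooth trajectory-control pair on $[0,\tau]$, with $\tau\le T$. A *lift* is a smooth $p$ such that $g(x)^*p=u$. One example is $g(g^*g)^{-1}u$. Set

$$\xi_p=p'+D^*p-\nabla l_1(x),\qquad \zeta_p=\xi_p',\qquad x[s,t]=\frac{x(t)-x(s)}{t-s},$$

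with $x[s,s]=x'(s)$. We call the lift *monotone* if

$$\langle\zeta_p(s),x[s,t]\rangle>0 \tag{8}$$

for all $s,t\in[0,\tau]$. For a given variation we write $\Pi_p=\langle\zeta_p,h\rangle^2/\langle\zeta_p,x'\rangle$.

Durand-Cartagena and Lemenant [8] construct convex functions with a prescribed gradient along a curve, and use an exponential weight to do so. We use both ideas, and we also need the exact Hessian.

**Theorem 3.2** *If $p$ is a monotone lift, then $(x,p)$ is an extremal for $l_1+\ell$, where $\ell$ is convex on $\mathbf R^n$ and smooth near the trajectory. Moreover, every variation satisfies*

$$\int_0^\tau\big(|w|^2+l_1''[h,h]-\langle p,\Gamma\rangle+\Pi_p\big)dt+\varphi_0''(x(\tau))[h(\tau),h(\tau)]\ge0. \tag{9}$$

**Proof** — Extend $x$ and $\xi_p$ smoothly to a slightly larger compact interval $I$ on which (8) still holds. Define the convex function

$$\ell(z)=\max_{s\in I}\Big(\int_0^s\langle\xi_p,x'\rangle\,dt+\langle\xi_p(s),z-x(s)\rangle\Big).$$

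The derivative in $s$ of the expression being maximized is $\langle\zeta_p(s),z-x(s)\rangle$. For $z=x(t)$ it has the sign of $t-s$. So $s=t$ is the only maximizer, and the second derivative there is $-\langle\zeta_p(t),x'(t)\rangle<0$.

By compactness and the implicit function theorem, the maximizer $s(z)$ is unique and smooth near the trajectory, and $\nabla\ell(z)=\xi_p(s(z))$. Thus

$$\nabla\ell(x(t))=\xi_p(t),\qquad \ell''(x(t))=\frac{\zeta_p\zeta_p^*}{\langle\zeta_p,x'\rangle}(t).$$

The first identity says that $(x,p)$ is an extremal. The second one and Lemma 3.1 give (9). □

### 3.2 Choice of the Co-state

Consider a smooth field $v(s)\in N(x(s))$ defined on a compact subinterval of $[0,\tau]$. We call it *positive* if $\langle v(s),x'(t)\rangle>0$ for all $s$ in that subinterval and all $t\in[0,\tau]$.

**Lemma 3.3** *a) If there is a positive field on $[0,\tau]$, then there is a monotone lift.*

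*b) Let $0<t_1<t_2<\tau$ and let $(h,w)$ be a smooth variation. Let $v$ be positive on $[t_1,\tau]$, with $\langle v,h\rangle=0$ and $\pi(x)h\ne0$ there. Let $p$ be a lift satisfying (8) for $s\le t_2$ and all $t$. Then for large $K$ there are monotone lifts $p+r_K$ such that*

$$\int_0^\tau\Pi_{p+r_K}\,dt\le\int_0^{t_2}\Pi_p\,dt,\qquad \lim_{K\to\infty}K^2e^{-K\tau}\int_0^\tau\langle r_K,\Gamma\rangle\,dt=\langle v(\tau),\Gamma(\tau)\rangle. \tag{10}$$

**Proof** — If $r(t)\in N(x(t))$, then $p+r$ is a lift and $\zeta_{p+r}=\zeta_p+r''+(D^*r)'$.

For a), start from any lift and take $r=K^{-1}e^{Kt}v$. Then $\zeta_{p+r}=Ke^{Kt}(v+O(1/K))$. Since $x[s,t]$ is an average of $x'$, (8) holds for large $K$.

For b), choose smooth isometries $Z(t):\mathbf R^d\to N(x(t))$ and write $r=Z\rho$. Then

$$\zeta_{p+r}=\zeta_p+Z\rho''+R,$$

where $R$ is linear in $(\rho,\rho')$ with smooth coefficients. Let $\chi$ be smooth and nondecreasing, equal to $0$ near $[0,t_1]$ and to $1$ on $[t_2,\tau]$. On $[t_1,\tau]$ put $\mu=\pi h/|\pi h|^2$, so that $\mu\in N(x)$ and $\langle\mu,h\rangle=1$.

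Set $\rho=0$ on $[0,t_1]$ and continue it by the linear equation

$$Z\rho''=\chi\big(Ke^{Kt}v-\langle\zeta_p,h\rangle\mu\big)-\langle R,h\rangle\mu.$$

The right side belongs to $N(x)$, so this defines a smooth $r_K=Z\rho$. The Gronwall lemma and the monotonicity of $\chi$ give

$$|\rho(t)|+|\rho'(t)|\le C\int_{t_1}^t\chi(s)Ke^{Ks}ds\le C\chi(t)e^{Kt},$$

with $C$ independent of $K\ge1$. Consequently

$$\zeta_{p+r_K}=\zeta_p+\chi Ke^{Kt}\big(v+O(1/K)\big),\qquad \langle\zeta_{p+r_K},h\rangle=(1-\chi)\langle\zeta_p,h\rangle.$$

For large $K$ the added term contributes a nonnegative amount to (8), and for $s\ge t_2$ it dominates. So the new lift is monotone. Also $\Pi_{p+r_K}\le\Pi_p$ on $[0,t_2]$, and $\Pi_{p+r_K}=0$ afterwards.

Finally,

$$r_K(t)=Z(t)\int_{t_1}^t(t-s)\chi(s)Ke^{Ks}\big(Z(s)^*v(s)+O(1/K)\big)ds.$$

The measures $K^3(t-s)e^{K(s-\tau)}ds\,dt$ on $\{t_1\le s\le t\le\tau\}$ converge to the unit mass at $(\tau,\tau)$. This gives the limit in (10). □

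### 3.3 A Pointwise Necessary Condition

The next fact is standard (compare [7], [11]). We prove it in the form we need.

**Lemma 3.4** *Let $O\subset\mathcal O$ be open and nonempty, and let $\varepsilon>0$. There is a trajectory $x:[0,\tau]\to O$, $\tau<T$, with control $u\in C_c^\infty(]0,\tau[)$, $|u|<\varepsilon$, along which $h(\tau)$ ranges over $\mathbf R^n$ as $w$ ranges over $C_c^\infty(]0,\tau[)$.*

**Proof** — Consider trajectories in $O$ of duration less than $T$, with piecewise constant controls of norm less than $\varepsilon$. Choose one whose space $\mathcal R$ of terminal values of variations has maximal dimension, and let $z$ be its endpoint.

Prolong it by $\Phi=e^{s_kX_k}\circ\dots\circ e^{s_1X_1}$, where $X_i=f+gu_i$, $|u_i|<\varepsilon$ and the $s_i\ge0$ are small. The new space contains $\Phi'(z)\mathcal R$, so it equals this space by maximality. Hence $\Phi'(z)^{-1}g_j(\Phi(z))\in\mathcal R$. Differentiating in $s_1,\dots,s_k$ at $0$ gives $[X_1,[\dots,[X_k,g_j]]](z)\in\mathcal R$. By multilinearity and the rank condition, $\mathcal R=\mathbf R^n$.

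Surjectivity of $w\mapsto h(\tau)$ persists under small $L^2$ perturbations of $u$, and under restriction of $w$ to a dense subspace. □

**Theorem 3.5** *Let $d\ge2$, $y\in\mathcal O$, $\nu\in N(y)$ and $\langle\nu,f(y)\rangle>0$. Then for every $\eta\perp\nu$,*

$$(g'(y)\eta)^*\nu=0\qquad\text{and}\qquad\langle\nu,f''(y)[\eta,\eta]\rangle\le0. \tag{11}$$

**Proof** — Since $d\ge2$, by continuity we may assume $\pi(y)\eta\ne0$. Fix $\omega\in\mathbf R^m$. Apply Lemma 3.4 with a small ball $O$ around $y$ and a small $\varepsilon$, so that $x'$ stays close to $f(y)$. Then $\pi(x(t))\nu$ is positive, and Lemma 3.3 a) gives a monotone lift $p$.

Choose a smooth variation with $w(\tau)=\omega$ and $h(\tau)=\eta$. For $t$ close to $\tau$, let $v(t)$ be the orthogonal projection of $\nu$ onto $N(x(t))\cap h(t)^\perp$. It is smooth and close to $\nu$, hence positive.

Apply (9) to the lifts $p+r_K$ of Lemma 3.3 b). By the inequality in (10), $\int\langle r_K,\Gamma\rangle\,dt$ is bounded from above. The limit in (10) then gives $\langle v(\tau),\Gamma(\tau)\rangle\le0$. Shrinking $O$ to $y$, we obtain

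$$\langle\nu,f''(y)[\eta,\eta]+2(g'(y)\eta)\omega\rangle\le0.$$

Since $\omega$ is arbitrary, (11) follows. □

## 4 Applications to the Bolza Problem

### 4.1 The Control Directions

**Theorem 4.1** *We have $E'(y)e=0$ for all $y\in\mathbf R^n$ and $e\in\Delta(y)$.*

**Proof** — Letting $\varepsilon\to0$ in (7), we find that $Q\ge0$ along all extremals of the problem with $f=0$, $l=0$ and linear terminal cost. These extremals exist for all times: $|u|$ is constant, $g$ has linear growth, and $p$ solves a linear equation.

Take the one with $(x,p)(0)=(y,\eta)$. Consider it on $[-S,0]$, $S>1$, with the cost $J=\frac12\int|u|^2-\langle\eta,x(0)\rangle$. With $c=1+\sigma/S$, the curves

$$x_\sigma(t)=x(ct+\sigma),\qquad p_\sigma(t)=c\,p(ct+\sigma)$$

are extremals starting from $x(-S)$. Their controls satisfy $J'(u_\sigma)w=\langle p_\sigma(0)-\eta,h_\sigma(0)\rangle$, where $(h_\sigma,w)$ is the variation along $x_\sigma$. Put $w_S=\partial_\sigma u_\sigma|_{\sigma=0}$. Differentiating at $\sigma=0$, we find for the bilinear form associated with $Q$

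$$Q(w_S,w)=\langle p'(0)+\eta/S,h(0)\rangle,\qquad Q(w_S)=\langle p'(0)+\eta/S,x'(0)\rangle.$$

Letting $S\to\infty$ gives $\langle p'(0),x'(0)\rangle\ge0$. This quantity is a cubic form in $\eta$, so it vanishes. Therefore $Q(w_S)\to0$.

If $w$ is supported in $[-1,0]$, then $Q(w)$ does not depend on $S$, and the Cauchy-Schwarz inequality yields $\langle p'(0),h(0)\rangle=0$. Hence, for $e\in\Delta(y)$,

$$0=\langle p'(0),e\rangle=-\tfrac12\langle(E'(y)e)\eta,\eta\rangle.$$

As $\eta$ is arbitrary, the result follows. □

In particular, $E$ is constant along the integral curves of each field $Y=E\eta_0$, $\eta_0\in\mathbf R^n$. So the flow of $Y$ is $x\mapsto x+tY(x)$, $t\in\mathbf R$. This has three consequences.

- $E$ is constant on every affine space $x+\Delta(x)$.
- $I+tY'(x)$ is invertible for every $t$, so $Y'(x)$ has no nonzero real eigenvalue.
- The fields $E\eta_0$ commute, so $\Delta$ is involutive. If $d\ge1$, the points where $f\notin\Delta$ are therefore dense in $\mathcal O$.

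### 4.2 The Unactuated Equations

**Theorem 4.2** *If $d\ge1$, then $\Delta$ is independent of $x$ and $\pi f$ is affine.*

**Proof** — *Step 1: $\Delta$ is locally constant on $\mathcal O$.* Let $y,\nu$ satisfy $y\in\mathcal O$, $\nu\in N(y)$, $\langle\nu,f(y)\rangle>0$, and let $Y=E\eta_0$. Then $\langle\nu,Y'(y)\eta\rangle=0$ for all $\eta\perp\nu$. This follows from (11) if $d\ge2$. If $d=1$ it follows from Theorem 4.1, since $\nu^\perp=\Delta(y)$.

Thus $\nu$ is an eigenvector of $Y'(y)^*$ with a real eigenvalue, which must be zero. If $f(y)\notin\Delta(y)$, such vectors $\nu$ span $N(y)$. By density, $\pi\,\partial_iE=0$ on $\mathcal O$ for every $i$. Differentiating $\pi E=0$ gives $(\partial_i\pi)(I-\pi)=0$. Since $\pi=\pi^2=\pi^*$, this implies $\partial_i\pi=0$.

Fix a component $\mathcal O_1$ of $\mathcal O$, and orthonormal coordinates $x=(x_1,x_2)$ in which $\Delta=\mathbf R^m\times\{0\}$ on $\mathcal O_1$. We identify $N$ with $\mathbf R^d$. Let

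$$\mathcal C=\mathcal O_1+\Delta=\mathbf R^m\times\Sigma,$$

where $\Sigma$ is open and connected. On $\mathcal C$ we have $E=\operatorname{diag}(E_1(x_2),0)$. After a rotation of the control, the system on $\mathcal C$ reads

$$x_1'=f_1(x)+E_1(x_2)^{1/2}u,\qquad x_2'=f_2(x). \tag{12}$$

*Step 2: two scalings.* If $\Theta$ depends only on $x_2$, then $\frac d{dt}\Theta=\langle\nabla\Theta,f\rangle$ along every trajectory in $\mathcal C$. Substitution in (4) and (6) gives the following rule.

(R) *If $(x,p)$ is an extremal in $\mathcal C$ for $l$, then $(x,p+\nabla\Theta(x))$ is an extremal for $l+\langle\nabla\Theta,f\rangle$, and $Q$ changes by $\Theta''(x(\tau))[h(\tau),h(\tau)]$.*

Fix $y\in\mathcal C$ and $\nu\in N$, and let

$$\psi(x)=\langle\nu,f(x)-f(y)-f'(y)(x-y)\rangle.$$

By (R) with $\Theta$ linear, the running cost $l_0+\lambda\psi$ satisfies $(J_T)$ in $\mathcal C$ for every real $\lambda$.

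Take $\lambda=\varepsilon^{-2}$ in (7). The limit problem has zero drift and running cost $\psi$, and $(y,0)$ is a constant extremal. For $e\in\Delta$, the variation $h(s)=se/S$ on $[0,S]$ gives

$$S^{-1}|E_1(y_2)^{-1/2}e|^2+\tfrac S3\,\psi''(y)[e,e]\ge0\qquad\text{for all }S>0.$$

Using both $\nu$ and $-\nu$, we get $f_2''(y)[e,e]=0$. Thus on $\mathcal C$

$$f_2(x)=F(x_2)+G(x_2)x_1.$$

Next take $\lambda=\varepsilon^{-3}$ in (7), and substitute $x_2=y_2+\varepsilon z$. The dynamics become

$$\dot x_1=\varepsilon f_1+E_1^{1/2}u,\qquad \dot z=f_2,$$

and the costs become $\varepsilon^2l_0+\varepsilon^{-1}\psi$ and $\varepsilon\varphi_0$. All these functions are evaluated at $(x_1,y_2+\varepsilon z)$. Since $\psi(x_1,y_2)=0$, the data are smooth up to $\varepsilon=0$. The limit is the linear-quadratic problem with

$$\dot x_1=E_1(y_2)^{1/2}u,\qquad \dot z=F(y_2)+G(y_2)x_1$$

and running cost $\langle\nu,(G'(y_2)z)(x_1-y_1)\rangle$.

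For $e\in\mathbf R^m$ put $Y_e(x_2)=G(x_2)e$. The variation $h(s)=(se,\frac12s^2Y_e(y_2))$ on $[0,1]$ gives

$$|E_1(y_2)^{-1/2}e|^2+\tfrac14\langle\nu,Y_e'(y_2)Y_e(y_2)\rangle\ge0.$$

This holds for all $\nu\in N$. Therefore

$$Y_e'Y_e=0\quad\text{on }\Sigma. \tag{13}$$

*Step 3: $G$ is a nonzero constant.* The rank condition for (12) is that of the system $x_1'=u$, $x_2'=f_2$, whose brackets are polynomial in $x_1$. Hence $\mathcal O\cap\mathcal C$ is dense in $\mathcal C$. If $d\ge2$, Theorem 3.5 and continuity give

$$\langle\nu,f(x)\rangle\,\langle\nu,f''(x)[\eta,\eta]\rangle\le0\qquad(x\in\mathcal C,\ \nu\in N,\ \eta\perp\nu). \tag{14}$$

When $\langle\nu,f(x)\rangle\ne0$, the form $\langle\nu,f''(x)\rangle$ is thus semidefinite on $\nu^\perp$. It vanishes on $\Delta\subset\nu^\perp$, so $\Delta$ lies in its kernel. In other words, $\langle\nu,Y_e'(x_2)\eta_2\rangle=0$ for $\eta_2\perp\nu$.

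So wherever $f_2(x)\ne0$, a dense set of vectors $\nu$ consists of eigenvectors of $Y_e'(x_2)^*$. By continuity, $Y_e'=\beta(x_2)I$ on $\Sigma$ for a scalar function $\beta$. This is trivially true also for $d=1$.

By (13), $Y_e$ vanishes on the open set $\{\beta\ne0\}$, and so does its derivative. That set is therefore empty, and $G$ is constant. The rank condition excludes $G=0$.

*Step 4: $F$ is affine.* Suppose first that $d\ge2$. If $G^*\nu\ne0$, then $\langle\nu,f\rangle$ takes both signs as $x_1$ varies, while $f_2''$ does not change. By (14),

$$\langle\nu,F''[\eta,\eta]\rangle=0\qquad(\eta\in\mathbf R^d,\ \eta\perp\nu).$$

By continuity this holds for every $\nu$, so $F''[\eta,\eta]$ is parallel to $\eta$. Its $i$-th coordinate is then divisible by the $i$-th coordinate of $\eta$, with a quotient independent of $i$. Thus $F''[\eta,\eta]=\langle c(x_2),\eta\rangle\eta$ for a smooth $c$.

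Symmetry of $F'''$ gives

$$2\langle c'\vartheta,\eta\rangle\eta=\langle c'\eta,\eta\rangle\vartheta+\langle c'\eta,\vartheta\rangle\eta.$$

Taking $\eta,\vartheta$ independent, we see first that $c'$ is skew-symmetric, and then that $c'=0$.

Now let $d\ge1$ and suppose $F''\not\equiv0$. Then there is $\nu\in N$ such that, on an open subset of $\mathcal C$, the function $b=\langle\nu,f\rangle$ has Hessian $\kappa(x)\nu\nu^*$ with $\kappa>0$. Indeed, take $\nu=c$ if $d\ge2$ and $\nu=\pm1$ if $d=1$. Inside this subset choose a closed ball $\bar O\subset\mathcal O$ on which $\langle\nu_0,f\rangle>0$ for some $\nu_0\in N$.

Lemma 3.4 gives a trajectory in $O$ and a variation with $\langle\nu,h(\tau)\rangle=1$. The constant field $\nu_0$ is positive. By Lemma 3.3 a) and Theorem 3.2, the trajectory is that of an extremal for some $l_1+\ell$ with $\ell$ convex. Let $Q_0$ be the corresponding value of $Q(w)$.

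For $\lambda>0$ apply (R) with $\Theta=K\langle\nu,x\rangle-\frac\lambda2\langle\nu,x\rangle^2$. We have $\langle\nabla\Theta,f\rangle=(K-\lambda\langle\nu,x\rangle)b$. The Hessian of $|x|^2+\langle\nabla\Theta,f\rangle$ in a direction $\eta$ is

$$2|\eta|^2+(K-\lambda\langle\nu,x\rangle)\kappa\langle\nu,\eta\rangle^2-2\lambda\langle\nu,\eta\rangle\langle\nabla b,\eta\rangle.$$

It is nonnegative on $\bar O$ when $K$ is large, depending on $\lambda$. The supremum of the tangent affine functions at points of $\bar O$ then extends this function convexly to $\mathbf R^n$. So Lemma 3.1 applies to $l_1+\ell+\langle\nabla\Theta,f\rangle$, and (R) gives $Q_0-\lambda\ge0$. This is false for large $\lambda$. Hence $F''=0$.

*Step 5: $\mathcal C=\mathbf R^n$.* On $\mathcal C$ the matrix $\mathcal A=\pi f'$ is constant. Put $S_0=\{0\}$ and $S_{k+1}=\Delta+\mathcal AS_k$. All brackets in the rank condition take values in $S_n$ on $\mathcal C$, so $S_n=\mathbf R^n$. By induction,

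$$\operatorname{ad}_f^kg_j(x)-(-\mathcal A)^kg_j(x)\in S_k\qquad(x\in\mathcal C).$$

This relation extends to $\overline{\mathcal C}$, where the $g_j$ still span $\Delta$ by H₁). Hence $\overline{\mathcal C}\subset\mathcal O$. Being connected and containing $\mathcal O_1$, the set $\overline{\mathcal C}$ equals $\mathcal O_1$. It is therefore open and closed, and $\mathcal C=\mathbf R^n$. □

### 4.3 The Actuated Equations

The system now has the form (12) on all of $\mathbf R^n$, with $f_2$ affine and $\mathcal O=\mathbf R^n$. For $d=0$ this follows from Theorem 4.1, the variable $x_2$ being absent.

**Theorem 4.3** *If $d\ge2$, then ii) holds. If iii) is assumed, then ii) holds for every $d\ge0$.*

**Proof** — We now have $\Gamma\in\Delta$. So the quantity

$$\Lambda=|w|^2+l_1''[h,h]-\langle p,\Gamma\rangle$$

does not depend on the choice of the lift.

*A bound independent of the continuation.* Let $d\ge2$. Take $(\bar y,\eta)$ such that $f_2(\bar y)$ and $\eta_2$ are linearly independent. Such pairs are dense in $\mathbf R^n\times\mathbf R^n$. Choose $\nu\in N$ with $\nu\perp\eta$ and $\langle\nu,f(\bar y)\rangle>0$.

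In a small ball $O$ around $\bar y$, Lemma 3.4 gives a trajectory and a variation on $[0,\tau]$ with $h(\tau)=\eta$, and with $u,w$ vanishing near $\tau$. Put $y=x(\tau)$. We claim that there are a constant $C$ and neighborhoods $O'$ of $y$ and $O''$ of $\eta_2$ such that

$$\int_\tau^{\tau'}\Lambda\,dt+\varphi_0''(x(\tau'))[h(\tau'),h(\tau')]\ge-C \tag{15}$$

for every smooth continuation of $(x,u,h,w)$ to $[0,\tau']$, $\tau'\le T$, with $x\in O'$ and $h_2\in O''$ on $[\tau,\tau']$.

Let $v(t)$ be the projection of $\nu$ onto $N\cap h(t)^\perp$. Take $O$ and $O''$ so small that $0\notin O''$ and that $\langle v(t),f\rangle>0$ on $O$ whenever $h_2(t)\in O''$. Fix $0<t_1<t_2<\tau$ with $h_2\in O''$ on $[t_1,\tau]$. The field $\nu$ is positive, so there is a monotone lift $p$ on $[0,\tau]$. By compactness, $y$ has a neighborhood $O'\subset O$ such that

$$\langle\zeta_p(s),z-x(s)\rangle>0\qquad(s\le t_2,\ z\in O').$$

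Given a continuation, extend $p$ to any smooth lift. All hypotheses of Lemma 3.3 b) then hold on $[0,\tau']$. Inequalities (9) and (10) give (15) with

$$C=\int_0^\tau\Lambda\,dt+\int_0^{t_2}\Pi_p\,dt.$$

If iii) is assumed, we use its $l_0,\varphi_0$ throughout. Then (15) holds for every $d$ and every $(\bar y,\eta)$. Indeed, any lift is an extremal for the time-dependent cost $l_1(x)+\langle\xi_p(t),x\rangle$, so Lemma 2.2 gives (9) without the term $\Pi_p$.

*Fast loops.* We test (15) with rapid oscillations, as in the proof of the Goh condition (see [1]). Let $\gamma:\mathbf R\to\mathbf R^m$ be smooth, $1$-periodic and zero near the integers, with $(y_1+\gamma,y_2)\in O'$. Fix a positive integer $k$. On $[\tau,\tau+k\delta]$, with $s=(t-\tau)/\delta$, choose $u$ and $w$ by

$$E_1^{1/2}u=E_1p_1=\delta^{-1}\dot\gamma(s),\qquad w=(g'(x)h)^*p.$$

This continuation is smooth, and

$$h'=f'h+(E'h)p,\qquad \Lambda=l_1''[h,h]-\langle p,f''[h,h]\rangle-\tfrac12\langle E''[h,h]p,p\rangle.$$

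As $\delta\to0$, uniformly for $s\in[0,k]$, we have $x\to(y_1+\gamma(s),y_2)$ and $h_2\to\eta_2$, while $h$ stays bounded. So (15) applies for small $\delta$. Its integral equals

$$-\frac1{2\delta}\int_0^k\big\langle E_1''[h_2,h_2]E_1^{-1}\dot\gamma,E_1^{-1}\dot\gamma\big\rangle ds-\int_0^k\big\langle E_1^{-1}f_1''[h,h],\dot\gamma\big\rangle ds+O(\delta). \tag{16}$$

Let $\gamma$ move along a line of arbitrary direction. The leading term forces $E_1''(y_2)[\eta_2,\eta_2]\le0$. Shrinking $O$ and using density, we see that each function $\langle E_1(\cdot)e,e\rangle$ is concave on $\mathbf R^d$. It is also nonnegative, hence constant. Thus $E$ is constant.

Now the first term of (16) disappears and $h\to\eta$. Put $\tilde f=E_1^{-1}f_1$. In the limit, (15) becomes

$$k\int_0^1\big\langle\tilde f''(y_1+\gamma,y_2)[\eta,\eta],\dot\gamma\big\rangle ds\le C+\varphi_0''(y)[\eta,\eta].$$

Letting $k\to\infty$, and then reversing the loop, we find that the integral is zero. Set

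$$\Omega=\partial_{x_1}\tilde f-(\partial_{x_1}\tilde f)^*.$$

The Stokes formula on small circles through $y$ gives $\Omega''(y)[\eta,\eta]=0$. Shrinking $O$ and using density again, we conclude that $\Omega$ is affine on $\mathbf R^n$.

With $U(x)=\int_0^1\langle\tilde f(sx_1,x_2),x_1\rangle\,ds$, the Poincaré homotopy formula reads

$$\tilde f(x)-\nabla_{x_1}U(x)=\int_0^1s\,\Omega(sx_1,x_2)x_1\,ds. \tag{17}$$

The right side is a polynomial of degree at most two. This proves ii). □

### 4.4 Global Regularity of the Value Function

**End of the proof of Theorem 2.1** — It remains to show that ii) implies iii), for any $m\le n$. After a linear change of the state and a rotation of the control, the system has the form (5). Its trajectories from $(t_0,x_0)$ form the closed affine space

$$\mathcal X=\{x\in H^1(t_0,T;\mathbf R^n):\ x(t_0)=x_0,\ x_2'=a+Ax\}.$$

Its directions satisfy $h(t_0)=0$ and $h_2'=Ah$. On them $\|h_1'\|_{L^2}$ is equivalent to the $H^1$ norm.

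Let $W(x)=C(1+|x|^2)^2$, with $C$ to be fixed, and define

$$l_0=W-\tfrac12|f_1|^2-\langle\nabla_{x_2}U,f_2\rangle,\qquad \varphi_0=W+U.$$

We have $u=x_1'-f_1$ and $\langle\nabla_{x_1}U,x_1'\rangle=\frac d{dt}U-\langle\nabla_{x_2}U,f_2\rangle$. So on $\mathcal X$

$$J=\int_{t_0}^T\Big(\tfrac12|x_1'|^2-\langle q(x),x_1'\rangle+W+l-l_0\Big)dt+(W+\varphi-\varphi_0)(x(T))+U(x_0).$$

Only the term containing $q$ can fail to be convex. Since $q''$ is constant, integration by parts shows that the second derivative of $\int\langle q(x),x_1'\rangle dt$ in the direction $h$ is

$$\langle q''[h(T),h(T)],x_1(T)\rangle+2\int_{t_0}^T\big(\langle q'(x)h,h_1'\rangle-\langle q''[h,h'],x_1\rangle\big)dt.$$

The velocity $x'$ no longer appears. As $|h'|\le|h_1'|+\|A\||h|$, this expression is at most

$$\int_{t_0}^T\Big(\tfrac12|h_1'|^2+C_0(1+|x|^2)|h|^2\Big)dt+C_0(1+|x(T)|^2)|h(T)|^2,$$

where $C_0$ depends only on $q$ and $A$. Take $C=C_0$. Since $W''\ge4C(1+|x|^2)I$,

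$$J''(x)[h,h]\ge\tfrac12\|h_1'\|^2_{L^2}\qquad\text{on }\mathcal X. \tag{18}$$

Thus $J$ is strongly convex on $\mathcal X$. It has exactly one critical point, which is its minimizer.

Along any trajectory, let $p$ solve the adjoint equation with $p(T)=-\nabla\varphi(x(T))$. The first variation is then $\int\langle u-p_1,w\rangle dt$. So critical points correspond exactly to characteristics. Consequently the map $\Psi(t,z)=(t,X(t,z))$ of Lemma 2.2 is a smooth bijection from its relatively open domain onto $[0,T]\times\mathbf R^n$.

Suppose $\partial_zX(t_0,z)\eta=0$ with $t_0<T$. Put $h=\partial_zX\,\eta$ and $k=\partial_zP\,\eta$. Then $(h,k_1)$ is a variation and $k(T)=-\varphi''h(T)$. The linearization of (4) gives

$$\langle k,h\rangle'=|k_1|^2+l''[h,h]-\langle p,f''[h,h]\rangle.$$

Integrating, we get $Q(k_1)=0$. By (18), $h=0$, so $\eta=h(T)=0$. Hence $\Psi$ is a diffeomorphism and $V=S\circ\Psi^{-1}$ is smooth. □

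In particular, $-\frac{\partial^2V}{\partial x^2}(t,x(t))$ solves the matrix Riccati equation of [4] along the whole of each characteristic.

### 4.5 Consequences and Examples

**Corollary 4.4** *Assume H₁), H₂), $m\le n-2$, and that $f$ has linear growth. Then i) holds if and only if $E$ is constant and $f-E\nabla U$ is affine for some smooth $U$.*

**Proof** — Suppose ii) holds, so that $\Omega$ is affine. For fixed $z$, take a circle of radius $r$, centered at $rz$ and parallel to $\Delta$. The circulation of $\tilde f$ along it is $O(r^2)$. By the Stokes formula it equals the area of the disc times the corresponding component of $\Omega(rz)$. So $\Omega$ is bounded on rays, hence constant, and the right side of (17) is linear. The converse is contained in Theorem 2.1. □

**Corollary 4.5** *Assume H₁), H₂), $m\le n-2$, and that ii) fails. Then for any $T>0$ and any smooth $l_0,\varphi_0$ there are smooth time-independent $l,\varphi$, with $l-l_0$ convex and $\varphi-\varphi_0$ linear, for which a shock occurs and some characteristic is not locally optimal.*

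**Proof** — Statement i) was used only through $(J_T)$. So for one such pair $Q$ takes a negative value along a characteristic. Lemma 2.2 then gives a shock. □

**Examples.**

1. The scalar equation $z^{(n)}=F(z,\dots,z^{(n-1)})+u$ satisfies iii) for every smooth $F$.

2. The system $z_1'=u$, $z_2'=z_1$, $z_3'=z_2+\phi(z)$ fails i) for every nonzero $\phi\in C_c^\infty(\mathbf R^3)$, however small.

3. The charged particle $z''=z'\times b(z)+e(z)+u$ in $\mathbf R^3$ has $\Omega\eta=2\,\eta\times b(z)$. It satisfies i) exactly when the magnetic field $b$ is affine. The smooth electric field $e$ is arbitrary.

4. Consider $M(z)z''=F(z,z')+u$, with at least two degrees of freedom and a uniformly positive definite mass matrix. It can satisfy i) only if $M$ is constant.

For time-independent costs, the cases $m=n-1$ and $m=n$ are not classified here. In both, condition ii) is sufficient and the conclusion of Theorem 4.1 is necessary. For $m=n-1$ the conclusion of Theorem 4.2 is necessary as well.

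## References

[1] AGRACHEV A.A. & SACHKOV Yu.L. (2004) CONTROL THEORY FROM THE GEOMETRIC VIEWPOINT, Springer-Verlag, Berlin

[2] BANSIL M. & MÉSZÁROS A.R. (2024) *On classical solutions and canonical transformations for Hamilton-Jacobi-Bellman equations*, arXiv:2403.05412

[3] BYRNES Ch. & FRANKOWSKA H. (1992) *Unicité des solutions optimales et absence de chocs pour les équations d'Hamilton-Jacobi-Bellman et de Riccati*, C. R. Acad. Sci. Paris, Série I, 315, 427-431

[4] CAROFF N. & FRANKOWSKA H. (1993) *Optimality and characteristics of Hamilton-Jacobi-Bellman equations*, IIASA Working Paper WP-93-53

[5] CAROFF N. & FRANKOWSKA H. (1996) *Conjugate points and shocks in nonlinear optimal control*, Trans. Amer. Math. Soc., 348, 3133-3153

[6] CHRISTOF C. & HAFEMEYER D. (2020) *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250

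[7] CORON J.-M. (1994) *Linearized control systems and applications to smooth stabilization*, SIAM J. Control Optim., 32, 358-386

[8] DURAND-CARTAGENA E. & LEMENANT A. (2018) *Self-contracted curves are gradient flows of convex functions*, arXiv:1802.07542

[9] GHOMI M. (2002) *The problem of optimal smoothing for convex functions*, Proc. Amer. Math. Soc., 130, 2255-2259

[10] GOEBEL R. (2005) *Convex optimal control problems with smooth Hamiltonians*, SIAM J. Control Optim., 43, 1787-1811

[11] SUSSMANN H.J. & JURDJEVIC V. (1972) *Controllability of nonlinear systems*, J. Diff. Eqs., 12, 95-116

[12] ZEIDAN V. (1983) *Sufficient conditions for the generalized problem of Bolza*, Trans. Amer. Math. Soc., 275, 561-586
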